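# Less Hashing, Same Execution: A Transfer Theorem for Double Hashing at Constant Load

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Kirsch and Mitzenmacher showed that a Bloom filter keeps its asymptotic false positive probability when its $k$ hash functions are replaced by $h_1(x)+ih_2(x)$. Similar results have since been proved for other data structures, one at a time. We prove a general theorem about entire executions. Let $k$ be fixed, and hash $\Theta(p)$ keys independently to a table of $\Theta(p)$ cells. Suppose that the hash values of each key are uniform, pairwise independent and shift invariant, as they are for double hashing modulo a prime $p$. Consider any algorithm that sees the contents of cells but not their addresses, makes passes over the keys in a fixed order, and reads at most $c\log p$ bits per key, for a small constant $c>0$. Condition on the event, of probability $\Omega(1)$, that no key repeats a cell and no two keys share two cells. Then the algorithm's transcript is within total variation distance $O(p^{-1/4})$ of its transcript under fully random hashing, conditioned likewise. For one pass over a partitioned table, the distance is $o(1)$ without conditioning. Above an explicit constant load, the logarithmic budget is optimal for double hashing up to the value of $c$.

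**Keywords:** double hashing; Bloom filters; total variation distance; pairwise independence; peeling

## 1. INTRODUCTION

Many randomized data structures assign each key $k$ cells of a table and touch only those cells when the key is processed. Examples include Bloom filters, counting filters, multistage filters [5], balanced allocations [1, 19], and structures decoded by peeling [9]. Their analyses usually assume $k$ independent hash values, while implementations often compute two and set $g_i(x)=h_1(x)+ih_2(x)$. Following experiments of Dillinger and Manolios [3], Kirsch and Mitzenmacher [10] proved that this substitution preserves the asymptotic false positive probability of a Bloom filter. They expected the idea to extend to other data structures, and it has. Each extension, however, has needed its own argument, and has controlled particular statistics of a particular structure.

In this paper we give a common explanation. The structures above use a hash value only to reach a cell, and never compute with the address itself. We consider *all* algorithms with this property that process the keys on a fixed schedule, allowing them unlimited private memory and computation. We take $k$ and the load to be constant, and let $p$ be the range of the hash values. For double hashing modulo a prime, and for a more general class of pairwise independent schemes, we prove the following.

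- Suppose that the table is partitioned, each key is used once, and cells have at most $c\log p$ bits. Then the complete sequence of reads and writes is within total variation distance $o(1)$ of that under fully random hashing.
- Suppose that the algorithm makes $R$ passes over the keys with $b$-bit cells, where $bR\le c\log p$. Then the distance is $O(p^{-1/4})$, provided both models are conditioned on having no repeated cell within a key and no two keys with two cells in common. For partitioned double hashing, this just says that the pairs $(h_1(x),h_2(x))$ are distinct.
- Above an explicit constant load, an algorithm with $bR=O(\log p)$ distinguishes double hashing from fully random hashing with probability $1-o(1)$, even under this conditioning. The load of an optimally tuned Bloom filter is large enough when $k\ge 8$.

In the range of the first two results, every limit law and every high probability statement about the transcript transfers from fully random hashing, and we need not know what that law is. The third result shows that this happens even when the two underlying hypergraphs, with their cells unlabeled, have asymptotically singular distributions.

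We first study a few keys in isolation, where pairwise independence produces an exact cancellation. We then extend the cancellation to algorithms that adaptively learn $p^{1-\varepsilon}$ exact counts of local configurations, and show that such counts suffice to simulate a whole execution. We finish with applications and the matching distinguisher.

The closest earlier work is that of Mitzenmacher [14, 15] on fluid limits and maximum loads in balanced allocations, of Mitzenmacher and Thaler [17] on peeling, and of Leconte [12], who applied local weak convergence to double hashing. Such limits describe proportions up to $o(1)$, and do not determine the law of an execution. The suggestion that pairwise independence is the relevant property is recorded in [14], and [15] identifies the reuse of a key's hash values as the obstacle to extending its coupling method. Our multiple pass theorem permits such reuse. It does not subsume the results on open addressing [7, 13], where the number of probes is unbounded, or the exact cuckoo hashing threshold [16].

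Several of our tools have precedents. Pairwise independence is a known source of hardness for constraint satisfaction, both for sum-of-squares proofs [11] and for streaming algorithms [6]. Our expansion is in the spirit of the low-degree method, from which Hsieh et al. [8] obtain total variation bounds for certain statistics of noisy Boolean and Gaussian models, using Fourier inversion among other tools. We also use the Hoeffding–Efron–Stein decomposition [4] and collision-free batches like those used to simulate population protocols [2].

## 2. SCHEMES AND TABLE ALGORITHMS

Throughout, $k\ge3$ and $\lambda>0$ are fixed, $p\to\infty$, and $n/p\to\lambda$. We write $[n]=\{0,\dots,n-1\}$ for the set of keys. Implied constants, and constants named $C$, depend only on parameters declared to be fixed. All estimates are uniform over schemes and algorithms, and $p$ is assumed large. The *distance* between two distributions is the largest difference between the probabilities they give to an event.

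Let $G$ be an abelian group of order $p$. A *scheme* is a distribution $\mu$ on $G^k$. An *instance* gives each key $x$ an independent tuple $g(x)\sim\mu$. Fully random hashing is the uniform scheme $\nu$.

**Definition 2.1.** *A scheme is* admissible *if any two of its coordinates are independent and uniform, and its law is unchanged when the same element of $G$ is added to all coordinates.*

The scheme $\nu$ is admissible. So is the (enhanced) double hashing scheme $g_i=h_1+ih_2+f(i)\bmod p$, for fully random $h_1,h_2$ and any fixed $f$, when $p$ has no prime factor less than $k$. Unlike [10], we do not treat other moduli. Powers of two are covered if one uses $g_i=h_1+a_ih_2$ with distinct elements $a_i$ of a finite field.

A *slot* is a pair $(x,i)\in[n]\times[k]$. In the *partitioned* layout there are $k$ subtables of $p$ cells, and $(x,i)$ occupies cell $g_i(x)$ of subtable $i$. In the *shared* layout there is one subtable, and $(x,i)$ occupies its cell $g_i(x)$. We write $m$ for the total number of cells. Results hold in both layouts unless one is specified.

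The *pattern* of a set of keys records which of their slots occupy the same cell. It retains the names of keys and forgets the addresses of cells. Two keys are *adjacent* if they share a cell. An instance or pattern is *proper* if each key occupies $k$ distinct cells, which is automatic in the partitioned layout. It is *simple* if, in addition, no two keys share two cells.

Under an admissible scheme, each new key destroys simplicity with conditional probability at most $k^2/p+nk^4/p^2$. Hence
$$\mathbf{Pr}(\text{simple})\ge(1-O(1/p))^n=\Omega(1).\tag{1}$$

**Definition 2.2.** *A* table algorithm *has cells of $b\ge1$ bits, initially zero, and a* schedule*, which is a sequence of keys fixed in advance. At each step it is shown the contents of the $k$ cells of the scheduled key. It then writes to these cells values that may depend arbitrarily on its coins and on everything it has seen. Its* transcript *is the sequence of all reads and writes. It makes $R$* passes *if its schedule is $0,\dots,n-1$ repeated $R$ times.*

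An algorithm can skip a key by writing back what it read. Since distance is convex, we may assume in proofs that table algorithms are deterministic.

**Theorem 2.1.** *Let $\mu$ be admissible, and condition both $\mu$ and $\nu$ on the instance being simple.*

1. *There is $c=c(k,\lambda)>0$ such that, for every $R$-pass table algorithm with $bR\le c\log p$, the two transcripts are at distance $O(p^{-1/4})$.*
2. *For each fixed $R$ there is $c=c(k,\lambda,R)>0$ such that, for every table algorithm with $b\le c\log p$ whose schedule contains each key at most $R$ times, the two transcripts are at distance $O(p^{-1/(4R)})$.*

**Theorem 2.2.** *There is $c=c(k,\lambda)>0$ with the following property. Let $\mu$ be admissible, and condition both $\mu$ and $\nu$ on the instance being proper. For every one-pass table algorithm with $b\le c\log p$, the two transcripts are at distance $o(1)$. In particular, no conditioning is needed in the partitioned layout.*

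## 3. A SIMPLE CASE: KEYS IN ISOLATION

From now on $\mu$ is admissible, and $w=\mu-\nu$ is a signed measure on $G^k$. We will expand $\mu^{\otimes n}=(\nu+w)^{\otimes n}$, so we need to understand what a pattern reveals about $w^{\otimes j}$. The idea is that a key contributes nothing unless it takes part in at least three coincidences. We begin by bounding the probability that all $j$ keys do so.

Consider $j$ independent random lists of cells, of fixed lengths $L_0,\dots,L_{j-1}\ge1$. Assume that each entry is uniform on a subtable, and that any two entries of the same list are independent. An entry is *repeated* if its cell occurs elsewhere, in the same list or another. Let $\mathcal B$ be the event that every list has at least three repeated entries. Let $\mathcal B'$ be the event that $\mathcal B$ occurs and some list meets two other lists. Put
$$L=\sum_tL_t,\qquad \ell=L/j,\qquad \eta_j=\max\left\{\frac{\sqrt j}{p},\Big(\frac jp\Big)^{5/4}\right\}.$$

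**Lemma 3.1.** *Suppose that $L\le p$. Then $\mathbf{Pr}(\mathcal B)\le(20\ell^4\eta_j)^j$. If, in addition, $j^3\le p$ and every list has length $2k$ and a shift invariant law, then*
$$\mathbf{Pr}(\mathcal B')\le(C\sqrt j/p)^j\,j^3/p.$$

*Proof.* Call a list *degenerate* if two of its entries agree, and call two lists *linked* if they have two distinct cells in common. On $\mathcal B$, choose a maximal family of disjoint linked pairs of nondegenerate lists. Let $U$ be the set of lists that are neither degenerate nor paired, and let $u=|U|$.

Order the lists uniformly at random. For $t\in U$, count the entries of $t$ that occur in a list outside $U$ or in an earlier list of $U$. The *score* of $t$ is the minimum of this count and 2.

Choose three repeated entries of $t$, and for each choose another list containing it. The three cells are distinct, so by maximality no list of $U$ is chosen twice. If $h$ of the three choices lie in $U$, the number of those that precede $t$ is uniform on $\{0,\dots,h\}$. The expected score is therefore at least $5/4$, $5/3$, $2$, $2$ for $h=3,2,1,0$, respectively.

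The total score is thus an integer between $0$ and $2u$ with mean at least $5u/4$. Any value below $5u/4$ is below it by at least $1/4$. Hence the total is at least $5u/4$ with probability at least $1/(3u+1)\ge4^{-j}$. At the cost of a factor $4^j$, we may fix the order and assume that the total score is at least $5u/4$.

We now take a union bound. There are at most $5^j$ ways to label the lists as degenerate, paired, or in $U$ with a given score. If there are $d$ pairs, they can be formed in at most $j^d$ ways. List $t$ is degenerate with probability at most $L_t^2/p$. Lists $s,t$ are linked with probability at most $L_s^2L_t^2/p^2$. Expose the lists of $U$ last, in order. Given what has been exposed, list $t$ has score $\sigma\in\{0,1,2\}$ with probability at most $(L_tL/p)^\sigma$. Since $\prod_tL_t\le\ell^j$, a labeling with total score $\Sigma$ contributes at most
$$\ell^{2j}(\sqrt j/p)^{j-u}(\ell j/p)^{\Sigma}.\tag{2}$$
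As $\Sigma\ge5u/4$ and $\ell j\le p$, this is at most $(\ell^4\eta_j)^j$, which proves the first claim.

For the second claim, apply the same argument to $\mathcal B'$. If $u\ge1$, then $\Sigma\ge u+s$ with $s=\lceil u/4\rceil\ge1$, and (2) is at most
$$(C\sqrt j/p)^j\,j^{u/2}(j/p)^s\le(C\sqrt j/p)^j(j^3/p)^s.$$
If $u=0$, regard each degenerate list and each pair as a unit, and condition on the units being degenerate or linked as specified. The units remain independent. Each conditioning event is invariant under shifting its unit, so each entry remains uniform. The event $\mathcal B'$ requires two units to meet, which has conditional probability at most $L^2/p=O(j^2/p)$. ■

We state the cancellation in a form that allows further cells to hang from each slot. For each $(t,i)\in[j]\times[k]$ and $y\in G$, fix a distribution on lists of cells, with length depending only on $(t,i)$. Call a sample from it a *branch grown from $y$*. Given $e\in(G^k)^j$, grow independent branches from all the values $e_{t,i}$.

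**Lemma 3.2.** *Let $\Psi$ be a complex function of the equality pattern of the entries of these branches, with $|\Psi|\le1$. Independently for each $t$, sample independent $Y_t\sim\mu$ and $Y'_t\sim\nu$, grow $k$ branches from each tuple, and concatenate the $2k$ branches into list $t$. Then*
$$\Big|\sum_ew^{\otimes j}(e)\,\mathbf E[\Psi\mid e]\Big|\le3^{kj}\,\mathbf{Pr}(\mathcal B).$$
*If $\Psi$ vanishes unless the branches of some $t$ meet those of two other values of $t$, then $\mathcal B$ may be replaced by $\mathcal B'$.*

*Proof.* Let $Y\sim\mu$ and $Y'\sim\nu$ be independent. Any function $h$ on $G^k$ is the sum over $J\subseteq[k]$ of the functions
$$h_J(y)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,\mathbf E\,h(y_I,Y'_{[k]\setminus I}).$$
Here $h_J$ depends only on the coordinates in $J$, and has $\nu$-mean zero if $J\ne\emptyset$. If $|J|\le2$, its means under $\mu$ and $\nu$ agree. Therefore
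$$\sum_yw(y)h(y)=\sum_{|J|\ge3}\ \sum_{I\subseteq J}(-1)^{|J\setminus I|}\,\mathbf E\,h(Y_I,Y'_{[k]\setminus I}).$$

Apply this identity for each $t$. The quantity to be bounded becomes the expectation of a signed sum of at most $3^{kj}$ values of $\Psi$, indexed by sets $I_t\subseteq J_t$ with $|J_t|\ge3$. At $(t,i)$, a term uses the branch grown from $Y_t$ if $i\in I_t$, and the branch grown from $Y'_t$ otherwise.

Suppose that list $t$ has at most two repeated entries. Then every $J_t$ contains an index $i$ for which neither of the two branches has a repeated entry. Toggling $i$ in $I_t$ preserves the equality pattern and reverses the sign. So the sum vanishes outside $\mathcal B$. Under the additional hypothesis, every term vanishes on $\mathcal B\setminus\mathcal B'$. ■

For a pattern $\Gamma$ on $j$ keys, let $W(\Gamma)$ be its mass under $w^{\otimes j}$. Let $\mathcal P_j$ be the set of patterns in which each key is adjacent to at most one other. Apply the two lemmas with each branch consisting of the slot's own cell, and with $\Psi$ the sign of $W$, restricted to the complement of $\mathcal P_j$ for the second bound. For $2kj\le p$, this gives
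$$\sum_\Gamma|W(\Gamma)|\le(C\eta_j)^j,\qquad\sum_{\Gamma\notin\mathcal P_j}|W(\Gamma)|\le(C\sqrt j/p)^j\,\frac{j^3}p\quad\text{if }j^3\le p.\tag{3}$$

There are at most $(Cp/j)^j$ sets of $j$ keys. Because $5/4>1$, the first bound outweighs this number whenever $j\to\infty$ and $j=o(p)$. What remains is to control the terms of very high order.

## 4. A GENERAL FRAMEWORK

The *ball* $B_\rho(x)$ consists of the keys within distance $\rho$ of $x$ in the adjacency graph, together with their pattern. A *census query* of radius $\rho$ specifies, for each key $x$, an arbitrary property of $B_\rho(x)$. Its answer is the exact number of keys whose balls have their specified properties. A *census algorithm* is a randomized algorithm that accesses the instance only through such queries, chosen adaptively.

**Theorem 4.1.** *For each fixed $\varepsilon\in(0,1/2]$ there is $c_0>0$ with the following property. Let $\mu$ be admissible, and condition both $\mu$ and $\nu$ on the instance being simple. For every census algorithm making at most $p^{1-\varepsilon}$ queries of radius at most $c_0\log p$, the two output distributions are at distance $O(p^{-1/2})$.*

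*Remark 1.* Cell sizes play no role here. Suppose that a procedure assigns each key one of $p^{1-\varepsilon}$ outcomes, determined by its ball of radius $c_0\log p$ and by independent coins. Then the theorem applies to the exact histogram of outcomes, even if the procedure stores and moves whole keys.

We first extend (3) to keys surrounded by the rest of an instance. Take $j\ge1$ *marked* keys with tuples $e$. Add $N\le n$ independent *background* keys, where key $x$ has law $\mu_x\in\{\mu,\nu\}$. The *$D$-neighborhood* consists of the keys within distance $D$ of the marked keys, with their pattern. Put $A=\lceil12\lambda k^2\rceil+2$.

**Lemma 4.1.** *Let $M=A^Dj\lceil\log^2p\rceil$, and suppose that $k^2M\le p$. If $\Psi$ is a function of the $D$-neighborhood with $|\Psi|\le1$, then*
$$\Big|\sum_ew^{\otimes j}(e)\,\mathbf E[\Psi\mid e]\Big|\le\big(CA^{4D}(\log p)^8\,\eta_j\big)^j.$$

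*Proof.* We generate the neighborhood from a forest whose shape does not depend on $e$.

*The forest.* Each background key independently draws a uniform *ticket* from $[p]$. The nodes of the forest are slots. Initially they are the slots of the marked keys, at depth 0. A node is *open* if its depth is less than $D$.

To *process* an open node occupying cell $v$, allot the next unused ticket to each index $i$ that can point to $v$. There are $k'$ such indices, where $k'=1$ in the partitioned layout and $k'=k$ in the shared layout. Every key $x$ holding that ticket is *attached* to the node with *entry index* $i$. It receives a fresh tuple from $\mu_x$ conditioned on $(x,i)$ occupying $v$, and its other $k-1$ slots become nodes one level deeper.

We process each open node once, in an order that may depend on what has been seen. We stop and declare *overflow* if the marked and attached keys ever number more than $M$. Since $k^2M\le p$, tickets do not run out before then.

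The *shape* $\mathcal T$ records the attached keys, their parents and their entry indices. Consider a shape without overflow that has $a$ attached keys and $s$ open nodes. The shape and the tuples together determine the processing order, and hence the ticket of each attached key. All other keys must hold unallotted tickets. So the probability of this shape, with given compatible tuples, is
$$(1-k's/p)^{N-a}\prod_{x\text{ attached}}\mu_x(g(x)).$$
Summing over the tuples gives $p^{-a}(1-k's/p)^{N-a}$. Thus the law of the shape and the probability of overflow depend neither on $e$ nor on the processing order. Given the shape, the tuples are generated from the roots downward by the stated conditional laws.

To bound the probability of overflow, process the nodes by depth. Let $M_d=A^dj\lceil\log^2p\rceil$. The number of keys with tickets in $[k^2M_d]$ is binomial with mean at most $2\lambda k^2M_d$. A binomial variable $Z$ satisfies $\mathbf{Pr}(Z\ge z)\le2^{-z}$ for $z\ge6\mathbf EZ$ [18, Theorem 4.4]. So, except with probability $D2^{-M_0}$, this number is less than $(A-1)M_d$ for every $d<D$. In that case, induction shows that at most $M_d$ keys have depth at most $d$, for every $d\le D$. Hence
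$$\mathbf{Pr}(\text{overflow})\le D2^{-M_0}.\tag{4}$$

*Recovering the neighborhood.* The true neighborhood can be found by the following search. Begin with the marked keys *accepted* and with an empty set $X$ of cells. Take the slots of accepted keys of depth less than $D$, in order of depth, name and index. Skip a slot if its cell $v$ is in $X$. Otherwise accept all new keys occupying $v$, and then add $v$ to $X$.

An outcome $\omega$ consists of the accepted background keys and their tuples. It determines the sequence $v_1,\dots,v_h$ of cells added to $X$, and its probability is
$$\prod_{x\in\omega}\mu_x(g(x))\prod_{x\notin\omega}\big(1-\mu_x\{\text{tuples occupying some }v_i\}\big).\tag{5}$$

Now run this search in the forest. When a node is not skipped, process it. Accept a key attached there if none of its cells is yet in $X$ and its entry index is the least index at which it occupies $v$. After the search ends, process all remaining open nodes without accepting any more keys.

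Fix $\omega$, a background key $x$, and a tuple $y$ occupying some $v_i$. Exactly one ticket allows $x$ to be accepted with tuple $y$, namely the ticket for the first such $v_i$ and the least index pointing to it. The probability that $x$ holds this ticket and receives $y$ is $p^{-1}\cdot p\mu_x(y)=\mu_x(y)$. These events are disjoint for different $y$ and independent for different $x$. Hence the probability of obtaining $\omega$ without overflow is at most (5). The total deficit, summed over $\omega$, is the probability of overflow.

We may therefore replace $\Psi$ by its value on the accepted keys of the forest, and by zero on overflow. Since $w^{\otimes j}$ has total absolute mass at most $2^j$, the error is at most $2^jD2^{-M_0}\le\eta_j^j$.

*Cancellation.* Fix a shape $\mathcal T$. The accepted keys and their pattern depend only on which nodes occupy equal cells. Thus Lemma 3.2 applies, with branch $(t,i)$ listing the cells of the nodes in the subtree rooted at slot $(t,i)$.

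It remains to check the hypotheses of Lemma 3.1. If a marked tuple has law $\mu$ or $\nu$, then by induction each key $x$ below it has marginal law $\mu_x$. So two nodes of the same key are independent and uniform. For two nodes of different keys in this tree, take one of greatest depth. Its key is attached, and it is not that key's entry slot. By pairwise independence, it is uniform given everything outside that key's subtree, which includes the other node.

The doubled lists have total length at most $2kM\le p$, so $\ell\le2kA^D\lceil\log^2p\rceil$. Apply Lemma 3.1 and average over $\mathcal T$. ■

For a pattern $\Gamma$ on $j$ keys, define a law $\nu_\Gamma$ on instances as follows. Choose a uniformly random sequence of $j$ distinct keys, and condition a fully random instance on their having pattern $\Gamma$. We write $\mathbf E_\Gamma$ for expectation under this law.

**Lemma 4.2.** *For each fixed $\varepsilon\in(0,1/2]$ there is $c_0>0$ such that the following holds. Let $F$ be the acceptance probability, as a function of the instance, of a census algorithm making at most $2p^{1-\varepsilon}$ queries of radius $\rho\le c_0\log p$. Then*
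$$\mathbf E_\mu F=\mathbf E_\nu F+\sum_{1\le j\le\log p}\binom nj\sum_{\Gamma\in\mathcal P_j}W(\Gamma)\,\mathbf E_\Gamma F+O(1/p).\tag{6}$$
*For each $j$, the absolute values of the coefficients in (6) sum to at most $(C/\sqrt j)^j$.*

*Proof.* We may assume that the algorithm is deterministic and makes exactly $q\le2p^{1-\varepsilon}$ queries. Let $r=\lceil p^{1-\varepsilon/2}\rceil$, and choose $c_0$ so that $A^{2\rho}\le p^{\varepsilon/100}$.

Expand $(\nu+w)^{\otimes n}$, and group the terms having at least $r$ factors $w$ by their first $r$ such factors. This gives
$$\mathbf E_\mu F=\sum_{j<r}a_j+\sum_{|S|=r}\Delta_S.$$
Here $a_j$ is the sum, over sets $S$ of size $j$, of the integral of $F$ against $w$ on $S$ and $\nu$ elsewhere. The term $\Delta_S$ is the integral against $w$ on $S$, against $\nu$ on the other keys below $\max S$, and against $\mu$ on the keys above $\max S$.

Both $F$ and $\nu$ are invariant under permutations of the cells within subtables. So the conditional $\nu$-mean of $F$ given the tuples on $S$ depends only on their pattern. Since $W$ is invariant under renaming keys,
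$$a_j=\binom nj\sum_\Gamma W(\Gamma)\,\mathbf E_\Gamma F.$$
By (3), the coefficients here have total absolute value at most
$$\big(C\max\{j^{-1/2},(j/p)^{1/4}\}\big)^j.$$
This proves the last claim of the lemma. It also shows that the terms with $\log p<j<r$ sum to $O(1/p)$. By the second part of (3), so do the terms with $j\le\log p$ and $\Gamma\notin\mathcal P_j$.

It remains to bound $\Delta_S$. Write $F$ as the sum of the indicators of its accepting answer sequences, of which there are at most $(n+1)^q$. A fixed sequence $z_1,\dots,z_q$ determines the queries $X_1,\dots,X_q$. If $\zeta$ is a primitive $(n+1)$st root of unity, the indicator of the sequence is the average, over $\theta\in[n+1]^q$, of $\zeta^{\sum_i\theta_i(X_i-z_i)}$. Up to a constant of modulus one, each such function has the form
$$\chi=\prod_x\varphi_x(B_\rho(x)),\qquad|\varphi_x|=1.$$

Let $H$ denote the tuples outside $S$. By the Cauchy–Schwarz inequality,
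$$\Big|\mathbf E_H\sum_ew^{\otimes r}(e)\chi(H,e)\Big|^2\le\sum_{e,e'}w^{\otimes r}(e)\,w^{\otimes r}(e')\,\mathbf E_H\big[\chi(H,e)\overline{\chi(H,e')}\big].$$
Regard $e$ and $e'$ as $2r$ marked keys in one instance with background $H$. A background key at distance more than $\rho$ from all of them has the same ball in $(H,e)$ and $(H,e')$, so its two factors cancel. All other factors are determined by the $2\rho$-neighborhood. Thus Lemma 4.1 applies with $j=2r$ and $D=2\rho$.

Since $\eta_{2r}=(2r/p)^{5/4}$ and $\binom nr\le(Cp/r)^r$, we obtain
$$\sum_{|S|=r}|\Delta_S|\le(n+1)^q\Big(Cp^{\varepsilon/25}(\log p)^8(r/p)^{1/4}\Big)^r\le(n+1)^q\,2^{-r}.$$
This is $O(1/p)$, because $q\log(n+1)=o(r)$. ■

*Proof of Theorem 4.1.* Fix a set of outputs. Let $F_0$ be the indicator that the instance is simple, which takes one query of radius 1. Let $F$ be $F_0$ times the probability that the output lies in the set. Lemma 4.2 applies to both functions, and patterns that are not simple contribute zero to both.

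Let $\Gamma\in\mathcal P_j$ be simple, with $j\le\log p$. It consists of isolated proper keys and pairs of keys sharing one cell. We claim that $\nu_\Gamma$ is within distance $O(jp^{-1/2})$ of $\nu^{\otimes n}$. Sampling the components of $\Gamma$ independently, and making the isolated keys uniform, costs $O(j^2/p)$.

We then remove the pairs one at a time. Given the other pairs, the remaining keys have density $X/\mathbf EX$ with respect to fully random hashing, where $X$ counts their ordered pairs having the prescribed pattern. We have $\mathbf EX=\Theta(p)$ and $\mathbf{Var}X=O(n^2/p+n^3/p^2)=O(p)$. So each removal costs $O(p^{-1/2})$, which proves the claim.

By (6), there is a number $\kappa$, the same for both functions, such that
$$\mathbf E_\mu F=\kappa\,\mathbf E_\nu F+O(p^{-1/2}),\qquad\mathbf E_\mu F_0=\kappa\,\mathbf E_\nu F_0+O(p^{-1/2}).$$
Eliminating $\kappa$ and using (1) gives
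$$\frac{\mathbf E_\mu F}{\mathbf E_\mu F_0}=\frac{\mathbf E_\nu F}{\mathbf E_\nu F_0}+O(p^{-1/2}).\qquad\blacksquare$$

## 5. MULTIPLE PASSES

A transcript may contain $\Omega(p)$ bits of information, more than the census algorithms of Theorem 4.1 can learn. Most of it, however, only says which of many interchangeable keys played which role. We show that this part can be generated by tossing coins.

We divide the schedule into consecutive *batches*. For part 1 of Theorem 2.1, let $\gamma=1/2$, split $[n]$ into $\lceil\sqrt p\rceil$ nearly equal intervals, and split each pass accordingly. For part 2, let $\gamma=1/(2R)$ and split the schedule into $\lceil p^\gamma\rceil$ nearly equal intervals. The *signature* of a key is the set of batches in which it occurs. In both cases there are $O(\sqrt p)$ signatures, and $O(p^{2-\gamma})$ pairs of keys occur in a common batch.

A key is *exceptional* if it is adjacent to a key with which it shares a batch, and *ordinary* otherwise. A *chain of length $h$* is a sequence of distinct keys $y_0,\dots,y_h$, with consecutive keys adjacent, that occur at some steps $t_0<\dots<t_h$.

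Let $\varepsilon=\gamma/4$, take $c_0$ from Lemma 4.2, and put $\rho=\lfloor c_0\log p\rfloor$. An instance is *tame* if it has at most $p^{1-\gamma/2}$ exceptional keys and no chain of length $\rho$.

**Lemma 5.1.** *Suppose that $2^{2kbR}\le p^{1/4}$. For each table algorithm with one of these schedules, there is a census algorithm making at most $p^{1-\varepsilon}$ queries of radius $\rho$ with the following property. Under any law on proper instances that is invariant under permuting the keys, the distance between its output and the transcript is at most the probability that the instance is not tame.*

*Proof.* An ordinary key has its cells to itself during each of its batches. Call its first read in a batch its *input*, and its last write its *output*. Any further read in that batch returns its own previous write.

We first describe an ideal simulation. It maintains a *hidden* run on the actual instance and a *displayed* run of the algorithm, and it outputs the displayed transcript. In either run, a *class* consists of the ordinary keys with a given signature and given inputs and outputs so far. Corresponding classes will have equal sizes in the two runs. Each batch is handled in three steps.

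1. For each class occurring in the batch, count how many of its hidden members have each possible input. Distribute this multiset of inputs uniformly at random among its displayed members.
2. Run the algorithm through the batch, supplying these inputs for the ordinary keys. At each step of an exceptional key, read its cells in the hidden table and carry out the algorithm's write there.
3. For each class and input, take the multiset of outputs that the algorithm produced. Distribute it uniformly at random among the hidden members having that input, and carry out these writes in the hidden table.

*The output has the correct law.* Fix a set $Z$ of keys. A *record* $\tau$ specifies the reads and writes of the keys in $Z$, and the inputs and outputs of the others. Let $\mathcal E(\tau)$ be the event that $Z$ is the exceptional set and that performing the writes of $\tau$ produces the reads of $\tau$. If $\tau$ is consistent with the algorithm, the true run produces $(Z,\tau)$ with probability $\mathbf{Pr}(\mathcal E(\tau))$.

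Let $\mathcal O$ be the orbit of $\tau$ under the permutations of keys that preserve signatures and fix $Z$ pointwise. Moving an ordinary key within its batch changes no reads. So, by the invariance of the law, $\mathbf{Pr}(\mathcal E(\tau'))=\mathbf{Pr}(\mathcal E(\tau))$ for all $\tau'\in\mathcal O$.

Let $N_1$ and $N_3$ be the products of the multinomial coefficients that count the choices in steps 1 and 3 along $\tau$. Then $|\mathcal O|=N_1N_3$. If the displayed record is $\tau$, the hidden record lies in $\mathcal O$. For each $\tau'\in\mathcal O$, the probability that $\tau$ is displayed and $\tau'$ is hidden equals $\mathbf{Pr}(\mathcal E(\tau'))/(N_1N_3)$. Summing over $\mathcal O$ gives $\mathbf{Pr}(\mathcal E(\tau))$, as required.

*Few queries suffice on a tame instance.* Being exceptional is a property of radius 1, so binary search lists the exceptional keys with $O(\log p)$ queries each. Their reads take at most $kbR=O(\log p)$ further queries each.

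Over the whole run there are $O(\sqrt p\,2^{2kbR})=O(p^{3/4})$ possible combinations of a signature and a partial history. Step 1 needs at most one count for each. For step 3, choose a fresh random ordering of all keys, and hand out the sorted outputs to the relevant hidden members in that order. This assignment is described by one cutoff for each new class, and each cutoff is found by binary search. The total number of queries is $O(p^{1-\gamma/2}\log p)\le p^{1-\varepsilon}$.

*Radius $\rho$ suffices on a tame instance.* Given the orderings, cutoffs and exceptional writes fixed so far, each hidden write is a known function of the key's name and of what that key has read. We may regard an ordinary key's input and output as occurring at its first step in the batch. To evaluate a query at $x$, replay these rules on the keys of $B_\rho(x)$ alone, writing zero wherever a rule is undefined.

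If a read in the replay is wrong, then the true last writer to that cell either lies outside the ball or has itself made a wrong read. Tracing backward from $x$ gives a sequence of keys, starting outside the ball and occurring at increasing steps, in which consecutive keys are equal or adjacent. Erasing loops leaves a chain of length greater than $\rho$. So on a tame instance, every read by $x$ in the replay is correct.

The census algorithm follows this implementation, stopping with an arbitrary output if it meets an inconsistency or exhausts its queries. It agrees with the ideal simulation on tame instances. ■

*Proof of Theorem 2.1.* Under either scheme, a key is adjacent to a given other key with probability at most $k^2/p$, whatever the other key's tuple. The expected number of exceptional keys is therefore $O(p^{1-\gamma})$. By Markov's inequality, there are too many with probability $O(p^{-\gamma/2})$.

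The schedule has at most $Rn$ steps, so the probability of a chain of length $h$ is at most
$$\binom{Rn}{h+1}\Big(\frac{k^2}p\Big)^h\le Rn\Big(\frac{ek^2Rn}{ph}\Big)^h.\tag{7}$$
For $h=\rho$, this is $O(1/p)$ if $R$ is fixed, or if $R\le c\log p$ with $c$ small enough. We also take $c$ small enough that $2^{2kbR}\le p^{1/4}$.

By (1), a simple instance is tame with probability $1-O(p^{-\gamma/2})$ under both schemes. Lemma 5.1 and Theorem 4.1 now bound the distance between the transcripts by $O(p^{-\gamma/2})$. ■

## 6. A SINGLE PASS

To weaken the conditioning, we must handle the patterns in (6) that contain pairs of keys sharing several cells. A single pass cannot notice a bounded number of such pairs.

**Lemma 6.1.** *Fix $j$ and a proper pattern $\Gamma\in\mathcal P_j$. Condition both $\nu_\Gamma$ and $\nu^{\otimes n}$ on the instance being proper. For every one-pass table algorithm with $2^b\le p^{1/(16k)}$, the two transcripts are at distance $o(1)$.*

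*Proof.* Suppose that $\Gamma$ has $d$ adjacent pairs. Up to distance $O(1/p)$, the first law has the following description. There are $d$ random disjoint pairs of keys. The later key of each pair copies specified cells of the earlier one, and chooses its other cells uniformly subject to being proper. All other keys are independent, uniform and proper.

Condition on the relative order of the $2d$ chosen keys. Their positions $t_1<\dots<t_{2d}$ then form a uniform subset of $[n]$. We switch off the copying one pair at a time, starting with the latest copying key.

Consider one such change. Under a law $Q$, key $t=t_i$ copies cells of an earlier key $s$ at the indices in a set $J$, and no later key copies. Under $Q'$, key $t$ is uniform and proper. Condition on all the positions except $t_i$. Then $t$ is uniform on an interval $I$, and $|I|\ge\sqrt p$ with probability $1-o(1)$.

The transcript before any step determines the histogram of values in each subtable. The law of the vector read by a uniform proper key depends only on these histograms. Let $\phi_t$ be the law of its $J$-coordinates at step $t$. Let $\pi_t$ be the conditional law of the current contents of the cells to be copied, given the transcript before step $t$.

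For fixed $t$, the two laws agree before step $t$. Given the $J$-coordinates $z_t$ of the read at step $t$, they also have the same transition probabilities for its other coordinates and for all later steps. The likelihood ratio of the transcripts is therefore
$$\frac1{|I|}\sum_{t\in I}K_t,\qquad K_t=\frac{\pi_t(z_t)}{\phi_t(z_t)}.$$
Under $Q'$, each $K_t$ has conditional mean 1 given the transcript before step $t$.

Put $\theta=p^{-1/(8k)}$. Call a cell *rare* at a given step if fewer than $\theta p$ cells of its subtable hold the same value. Let $K'_t=K_t$ if none of the cells read at the indices in $J$ is rare, and let $K'_t=0$ otherwise. Then $0\le K'_t\le(2/\theta)^k$.

The conditional mean $\beta_t$ of $K_t-K'_t$ is the conditional probability that one of the cells to be copied is rare. The variables $K'_t-1+\beta_t$ are martingale differences, so
$$\mathbf E\Big|\frac1{|I|}\sum_{t\in I}K_t-1\Big|\le\frac{(2/\theta)^k}{\sqrt{|I|}}+\frac2{|I|}\sum_{t\in I}\mathbf E\beta_t.$$
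The first term is $o(1)$ when $|I|\ge\sqrt p$. Averaged over the positions, the second is at most twice the $Q'$-probability that key $s$ has a rare cell at step $t$.

Under $Q'$, the law of the run depends only on the positions of the pairs that still copy. Every choice of all $2d$ positions has probability $O(n^{-2d})$. It thus suffices to fix the pairs that still copy, and to bound the expected fraction of $(s,t)\in[n]^2$ for which $s$ has a rare cell at step $t$. At any step at most $k2^b\theta p$ cells are rare. With probability $1-o(1)$, no cell is occupied by more than $\log p$ keys. The expected fraction is therefore $O(2^b\theta\log p)+o(1)=o(1)$. ■

*Proof of Theorem 2.2.* Take the census algorithm of Lemma 5.1 with $R=1$, and fix a set of transcripts. Let $F_0$ be the indicator that the instance is proper. Let $F$ be $F_0$ times the probability that the census algorithm outputs a transcript in the set. Improper patterns contribute zero to (6).

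Fix $j$ and a proper $\Gamma\in\mathcal P_j$. The probabilities of being proper under $\nu_\Gamma$ and $\nu^{\otimes n}$ differ by $o(1)$. Under $\nu_\Gamma$, the instance is also tame with probability $1-o(1)$. Indeed, the $j$ chosen keys add $O(1)$ to the expected number of exceptional keys. Deleting them from a chain of length $\rho$ leaves a chain of length at least $\rho/(j+1)-1$ among uniform keys, and this has probability $o(1)$ by (7) with $R=1$.

Since $\nu_\Gamma$ is invariant under permuting keys, Lemmas 5.1 and 6.1 give $\mathbf E_\Gamma F=\mathbf E_\nu F+o(1)$. The same holds for $F_0$. The coefficient bounds $(C/\sqrt j)^j$ are summable, so (6) yields
$$\mathbf E_\mu F=\kappa\,\mathbf E_\nu F+o(1),\qquad\mathbf E_\mu F_0=\kappa\,\mathbf E_\nu F_0+o(1)$$
with a common $\kappa$. We eliminate $\kappa$ as in the proof of Theorem 4.1. ■

## 7. SOME SPECIFIC DATA STRUCTURES

### 7.1. Bloom Filters

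**Corollary 7.1.** *Consider a partitioned Bloom filter with an admissible scheme. Process $n$ distinct keys in order, either inserting or querying each one, where the choice may depend on earlier answers. The joint law of all the answers and of the number of ones in each subtable after every operation is within distance $o(1)$ of its law under fully random hashing.*

*Proof.* These data are functions of the transcript of a one-pass algorithm with $b=1$. ■

*Remark 2.* Theorem 7.2 of [10] gives a central limit theorem for the number of false positives among $o(n)$ queries. Corollary 7.1 compares the whole vector of answers for a linear number of queries.

Now suppose that each key takes part in a bounded number of operations, scheduled in advance. On simple instances, part 2 of Theorem 2.1 gives the analogous conclusion for counting Bloom filters with deletions, and for conservative update [5] with unit increments. Counters of $O(\log\log p)$ bits suffice, since with probability $1-o(1)$ no cell is occupied by more than $\log p$ keys.

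### 7.2. Balanced Allocations

**Corollary 7.2.** *Place $n$ balls sequentially, each into one of its $k$ cells, by any rule that depends only on independent coins and the loads seen so far. Condition each ball's cells on being distinct. For every admissible scheme, the joint law of all the loads seen and all the indices chosen is within distance $o(1)$ of its law under fully random hashing, conditioned likewise.*

*Proof.* Cap the counters at $\lceil\log p\rceil$ and apply Theorem 2.2. Under either scheme, the cap is reached with probability $o(1)$. ■

This includes the greedy rule [1] and the always-go-left rule [19]. The transcript determines the exact load histogram at every time, so the law of the entire history of the histogram transfers as well.

### 7.3. Peeling

A round of *peeling* removes every key that is alone in one of its cells. An instance is *peelable* if repeated rounds remove all keys. Let
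$$c_k^*=\min_{y>0}\frac{y}{k(1-e^{-y})^{k-1}}.$$
Jiang, Mitzenmacher and Thaler show that if $\lim n/m<c_k^*$, then $O(\log\log p)$ rounds empty a fully random proper instance with probability $1-o(1)$. See [9, Theorem 1] for the shared layout and [9, Appendix B] for the partitioned layout.

**Corollary 7.3.** *Suppose that $\lim n/m<c_k^*$. For every admissible scheme, an instance conditioned on being simple is emptied in $O(\log\log p)$ rounds with probability $1-o(1)$. For partitioned double hashing modulo a prime, the unconditioned instance is peelable with probability $e^{-\lambda^2/2}+o(1)$.*

*Proof.* Whether $x$ survives $h$ rounds is determined by $B_h(x)$. One census query therefore counts the survivors, and Theorem 4.1 gives the first claim.

For partitioned double hashing, the instance is simple exactly when the $n$ pairs $(h_1(x),h_2(x))$ are distinct. This has probability $e^{-\lambda^2/2}+o(1)$. Two keys with the same pair are never removed. ■

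*Remark 3.* A round of peeling takes three passes with two-bit cells: clear, count up to two, and read. Hence the conditioning in part 1 of Theorem 2.1 cannot be dropped.

## 8. A MATCHING DISTINGUISHER

Let $\alpha=\lim kn/m$ be the mean number of slots per cell, and let $b_0=\lceil\log_2(kn+1)\rceil$.

**Theorem 8.1.** *Let $\mu$ be admissible and supported on at most $p^2$ tuples, as for double hashing. Suppose that*
$$\frac{1-e^{-\alpha}}{\alpha}<1-\frac2k.$$
*For every $b\le b_0$ there is a table algorithm with $b$-bit cells and at most $2\lceil b_0/b\rceil$ passes whose transcripts under $\mu$ and $\nu$ are at distance $1-o(1)$. This holds whether both laws are conditioned on being proper or on being simple. If $b=b_0$, one pass suffices.*

*Remark 4.* These algorithms have $bR=O(\log p)$. At the usual Bloom filter load $\alpha=\ln2$, the inequality holds for every $k\ge8$.

*Proof.* Give each slot a distinct nonzero name of $b_0$ bits, split into digits of $b$ bits. For each digit position, use one pass to write each slot's digit into its cell, and a second pass to read the cells without changing them. Every slot then learns the name of the last slot occupying its cell, and this determines the pattern. If $b=b_0$, each slot can instead read its predecessor's name and write its own, in a single pass.

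At most $p^{2n}$ patterns are possible under $\mu$. Under $\nu$, the number of occupied cells is $(1-e^{-\alpha}+o(1))m$ with probability $1-o(1)$. By hypothesis, this is at most $(k-2-\delta)n$ for some fixed $\delta>0$. A pattern with $v$ occupied cells arises from at most $p^v$ of the $p^{kn}$ instances. So the $\nu$-probability that the pattern is possible under $\mu$ is at most
$$o(1)+p^{2n}\,p^{(k-2-\delta)n}\,p^{-kn}=o(1).$$
By (1), it remains $o(1)$ after either conditioning. ■

## 9. CONCLUSION

For fixed $k$ and constant load, an algorithm that makes passes over the keys without seeing addresses, and reads a small multiple of $\log p$ bits per key, has asymptotically the same execution on simple instances under every admissible scheme. One pass over a partitioned table needs no conditioning at all. Within this range, a data structure can be analyzed with fully random hashing and implemented with two fully random hash functions, and no separate argument is needed. At sufficiently large constant loads, the range cannot be extended by more than a constant factor.

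Our proofs leave three restrictions in place. The schedule is fixed in advance, $k$ is bounded, and the number of keys is linear in the table size. It would be particularly interesting to know whether Theorem 2.1 holds for algorithms that choose each key adaptively and read $o(p\log p)$ bits in total.
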